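# What Scores at the Null Can Identify: Sharp Limits to Lag Selection in ARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** MinP score tests select the lags of an ARCH model from likelihood derivatives evaluated at the no-ARCH fit. We determine how far this idea can be taken. We consider stationary ARCH($k$) models with finite variance, a positive first coefficient and no regression part, under conditions on the innovations that include the Gaussian case. Let $\kappa>1$ be the tail index of the squared observations. Our lower bounds apply to every procedure based on a fixed number of derivatives at the null.

If $\kappa<2$, these derivatives identify the variance and the tail index and nothing else: parameter values that share these two numbers give them mutually contiguous laws. A procedure that consistently detects a lag beyond the first at one such value has familywise error rate tending to one at another. If $2<\kappa<4$, the smallest detectable coefficient has exact order $T^{-(1-2/\kappa)}$, and higher derivatives do not improve on the score and Hessian. Consistent selection over the whole parameter space is possible if and only if the number of derivatives tends to infinity, however slowly.

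## 1. Introduction

The Lagrange multiplier test of Engle (1982) detects ARCH effects from the fit of a model with constant variance. Lee and King (1993) and Demos and Sentana (1998) gave one-sided versions. Cavaliere, Lu, Rahbek and Yang (2021), henceforth CLRY, ask more of the same fit. Their MinP score tests use the score and Hessian at the null to decide which coefficients are non-zero. Under high-level assumptions, their Theorem 4.2 gives two guarantees: the familywise error rate (FWER) is asymptotically controlled, and all non-zero coefficients are selected with probability tending to one.

Their ARCH simulations show FWERs above the nominal level. One may hope to repair this by robust standard errors, better critical values, or corrections built from higher derivatives. This paper gives lower bounds that cover all such repairs, as long as they use sample moments of the squared observations up to a fixed degree. For models with finite variance and a positive first coefficient, the answer depends on the tail index $\kappa$ of the squares.

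| Tail index | Gaussian ARCH(1) coefficient | Best possible with a fixed number of derivatives |
|---|---|---|
| $\kappa>4$ | below 0.312 | rate $T^{-1/2}$ (classical) |
| $2<\kappa<4$ | 0.312 to 0.577 | rate $T^{-(1-2/\kappa)}$ (Theorem 3.2) |
| $1<\kappa<2$ | 0.577 to 1 | only the variance and $\kappa$ are identified (Theorem 3.1) |

In the last range the two guarantees are incompatible at every level below one. Theorem 4.1 shows that neither $\kappa<2$ nor the bound on the number of derivatives can be relaxed.

The closest earlier work is the limit theory for sample autocorrelations of squared ARCH and GARCH processes, due to Davis and Mikosch (1998), Mikosch and Stărică (2000) and Basrak, Davis and Mikosch (2002). They found the slow rate for $2<\kappa<4$ and the random limits for $\kappa<2$. Mikosch and Straumann (2002) drew the consequences for the Whittle estimator. The thresholds and the rate in the table come from that work.

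Those results are weak limit theorems for particular statistics. They leave open whether some other function of the moments, possibly depending on $T$, cancels the contribution of the extremes and recovers the parameter from lower-order terms. Our contribution is to exclude every such function. This requires control in total variation of the joint law of all moments up to a given degree. For $\kappa<2$ it also requires showing that the limit laws have the same null sets.

### Structure of the paper

Section 2 defines the model and the class of procedures. Section 3 states the lower bounds and Section 4 the converse results. Section 5 treats the bootstrap MinP tests, and Section 6 concludes. Proofs are in the appendix.

### Notation

We write $|\cdot|$ for the $\ell^1$ norm, $e_1$ for the first unit vector and $d_{TV}$ for the total variation distance between laws. For a multi-index $a$, $x^a=\prod_i x_i^{a_i}$. The positive constants $c$ and $C$ may change from line to line but do not depend on $T$. Two sequences of laws $P_T$ and $P_T'$ are mutually contiguous if, for all events $E_T$, $P_T(E_T)\to0$ exactly when $P_T'(E_T)\to0$.

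## 2. Set up

Fix $k\ge2$ and consider

$$\epsilon_t=\sigma_tu_t,\qquad \sigma_t^2=\omega+\sum_{j=1}^k\gamma_j\epsilon_{t-j}^2 .$$

The parameter $\theta=(\gamma,\omega)$ ranges over

$$\Theta=\{\omega>0,\ \gamma_1>0,\ \gamma_2,\dots,\gamma_k\ge0,\ |\gamma|<1\}.$$

Lag $j$ is *active* if $\gamma_j>0$. The FWER is the probability of selecting an inactive lag. Put $X_t=\epsilon_t^2$, $Z_t=u_t^2$ and $x_t=(X_t,\dots,X_{t-k+1})^\top$. We observe $X_{1-k},\dots,X_T$ from the stationary solution. Its mean, the variance of $\epsilon_t$, is $\mu(\theta)=\omega/(1-|\gamma|)$.

**Assumption 1.** The $u_t$ are i.i.d. with mean zero and variance one. They have a continuous, positive density $f$ on $\mathbb R$ with $|u|f(u)$ bounded. There is $h_0\in(4,\infty]$ such that, for $h>0$, $E|u_t|^h<\infty$ exactly when $h<h_0$.

The assumption is in force throughout. It covers the Gaussian law and standardized Student laws with more than four degrees of freedom. The lower bounds hold even if $f$ is known.

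Let $A_t$ be the companion matrix with first row $Z_t\gamma^\top$, and let

$$\lambda_\gamma(s)=\lim_{n\to\infty}\big(E\|A_n\cdots A_1\|^s\big)^{1/n}.$$

We use the following known result. If $\gamma_1>0$ and $|\gamma|\le1$, the model has a strictly stationary solution (Francq and Zakoïan, 2010, Chapter 2). Moreover, $\lambda_\gamma(s)=1$ has a unique positive root $\kappa=\kappa(\theta)$, and

$$P(X_0>v)\sim c\,v^{-\kappa}\quad(v\to\infty)\tag{2.1}$$

for some $c>0$ (Kesten, 1973; Basrak, Davis and Mikosch, 2002, Section 3; see Laurini, Fearnhead and Tawn, 2019, for a review).

The function $\lambda_\gamma(s)^{1/s}$ is non-decreasing in $s$, and $\lambda_\gamma(1)$ is the spectral radius of $EA_1$. Hence $\kappa>1$ on $\Theta$.

The Gaussian quasi-log-likelihood is $l_T(\theta)=-\frac12\sum_{t=1}^T(\log\sigma_t^2+X_t/\sigma_t^2)$. Under $\gamma=0$ it is maximized at $\tilde\theta=(0,\tilde\omega)$, where $\tilde\omega=T^{-1}\sum_{t=1}^TX_t$. For $n=|a|+r\ge1$,

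$$\partial_\gamma^a\partial_\omega^r\,l_T(\tilde\theta)=\frac{(-1)^n(n-1)!}{2\tilde\omega^{n+1}}\sum_{t=1}^Tx_{t-1}^a(\tilde\omega-nX_t).\tag{2.2}$$

All derivatives at the null are therefore functions of the sample moments

$$M_{T,\nu}=\sum_{t=1}^T\prod_{j=0}^kX_{t-j}^{\nu_j},\qquad \nu\in\{0,1,\dots\}^{k+1}.$$

Let $\mathcal M_T^m=(M_{T,\nu}:1\le|\nu|\le m)$. A procedure has **order $m$** if it is a measurable, possibly randomized, function of $\mathcal M_T^m$. The function may depend on $T$ in any way.

*Remark 1.* By (2.2), anything computed from $\tilde\theta$ and the first $m-1$ derivatives at $\tilde\theta$ has order $m$. Sandwich covariance estimates have order 4. CLRY (Section 5.2) reduce their score statistic to the least squares slope $U_T$ in the regression of $X_t$ on a constant and $x_{t-1}$. This slope has order 2.

## 3. Lower bounds for model selection

### 3.1 Tail index below two

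**Theorem 3.1.** *Let $\theta,\theta'\in\Theta$ with $\kappa(\theta)<2$.*

*(i) If $\mu(\theta)=\mu(\theta')$ and $\kappa(\theta)=\kappa(\theta')$, then for every fixed $m$ the laws of $\mathcal M_T^m$ under $\theta$ and $\theta'$ are mutually contiguous.*

*(ii) Otherwise, some test of order 2 distinguishes $\theta$ from $\theta'$ with both error probabilities tending to zero.*

For $\mu>0$ and $\kappa\in(1,2)$, let $\Theta(\mu,\kappa)$ be the set of $\theta\in\Theta$ with this variance and tail index.

**Corollary 3.1.** *Every subset of $\{1,\dots,k\}$ that contains 1 is the set of active lags at some point of $\Theta(\mu,\kappa)$. Suppose a procedure of fixed order selects a lag $j\ge2$ with probability tending to one at one point of $\Theta(\mu,\kappa)$. Then its FWER tends to one at every point of $\Theta(\mu,\kappa)$ with $\gamma_j=0$.*

*Remark 2.* The two points are fixed and need not be close. The corollary therefore rules out even pointwise asymptotic guarantees.

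### 3.2 Tail index between two and four

**Theorem 3.2.** *Let $\theta\in\Theta$ have $2<\kappa<4$, and put $r_T=T^{-(1-2/\kappa)}$. Let $\theta_T=(\gamma_T,\omega_T)\to\theta$ in $\Theta$.*

*(i) If $\mu(\theta_T)=\mu(\theta)$ and $|\theta_T-\theta|=o(r_T)$, then for every fixed $m$ the total variation distance between the laws of $\mathcal M_T^m$ under $\theta_T$ and $\theta$ tends to zero.*

*(ii) Under $\theta_T$, $U_T-\gamma_T=O_p(r_T)+o_p(|\theta_T-\theta|)$.*

To apply the theorem, suppose $\gamma_j=0$. Let $\theta_T$ raise $\gamma_j$ to $\delta_T\to0$ and lower $\omega$ by $\mu\delta_T$, which preserves the variance. If $\delta_T/r_T\to0$, every procedure of fixed order with asymptotic FWER at most $\alpha$ at $\theta$ selects lag $j$ under $\theta_T$ with probability at most $\alpha+o(1)$. If $\delta_T/r_T\to\infty$, the test $U_{T,j}>\delta_T/2$ has both error probabilities tending to zero. Thus $r_T$ is the exact detection rate.

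*Remark 3.* The loss comes from expanding the likelihood at $\gamma=0$. A scoring step from a fixed $\theta^\circ$ with all coordinates positive is weighted least squares with weights $\sigma_t^{-4}(\theta^\circ)$. The weighted regressors and conditional error variances are then bounded, so this estimator is $\sqrt T$-consistent on all of $\Theta$ (cf. Horváth and Liese, 2004).

## 4. How many derivatives are needed

Call a procedure *consistent at $\theta$* if it selects exactly the active lags with probability tending to one.

**Theorem 4.1.** *(i) The order 2 procedure $\{j:U_{T,j}>(\log T)^{-1/2}\}$ is consistent at every $\theta\in\Theta$ with $\kappa\ge2$.*

*(ii) A sequence of procedures of orders $m_T$ that is consistent at every $\theta\in\Theta$ exists if and only if $m_T\to\infty$.*

*Remark 4.* The procedure constructed for (ii) uses only sums of the forms $\sum_tx_{t-1}^a$ and $\sum_tX_tx_{t-1}^a$. These are recovered from (2.2) with $r=0$ and $r=1$. So (ii) also holds for procedures restricted to $\tilde\theta$ and the first $m_T$ derivatives at $\tilde\theta$.

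## 5. Application to MinP score tests

CLRY compute $p$-values by resampling, which uses more than finitely many moments. The next result shows that the bounds still apply.

Consider any of their three step-down tests with individual statistics $\sqrt T\,U_{T,j}$. Let the upper-tail $p$-values come from a fixed number of i.i.d. resamples of the observations, as in their simulations. Let the critical values for the $p$-values lie in $[0,1)$.

**Proposition 5.1.** *Under $\theta\in\Theta$ with $\kappa<2$, and under any sequence $\theta_T$ as in Theorem 3.2(i), the selected set equals $\{j:U_{T,j}>0\}$ with probability tending to one, whatever the nominal level. If $\kappa<2$, the probability of selecting any given lag $j\ge2$, active or not, is asymptotically bounded away from zero and one.*

CLRY assume $E\epsilon_t^6<\infty$, that is, $\kappa>3$. Theorem 3.2 and Proposition 5.1 thus cover part of the range they allow.

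Theorem 3.1 lies outside that range but covers several of their simulation designs. A Gaussian ARCH(2) process has $\kappa>2$ exactly when

$$3\Big\{\gamma_1^2\,\frac{1+\gamma_2}{1-\gamma_2}+\gamma_2^2\Big\}<1$$

(Bollerslev, 1986), and $\kappa<2$ when the left side exceeds one. At their designs $(0.6,0)$, $(0.5,0.3)$, $(0.3,0.5)$ and $(0.4,0.4)$, the left side is about 1.08, 1.66, 1.56 and 1.60.

## 6. Conclusion

Within $\Theta$, a fixed number of derivatives at the null suffices for consistent lag selection on $\{\kappa\ge2\}$. It fails on every class $\Theta(\mu,\kappa)$ with $\kappa<2$. For $2<\kappa<4$, the least squares statistic already has the best rate among procedures of fixed order. Doing better requires leaving that class, for example by expanding at an interior point.

We have not determined the exact rates at $\kappa=2$ and $\kappa=4$. Nor have we treated $\gamma_1=0$ or an estimated conditional mean.

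## APPENDIX: PROOFS

We may assume $m\ge2$. Put $b=T^{1/\kappa}$, $R_t=1+|x_{t-1}|$ and $\xi_t=\sigma_t^2(Z_t-1)$. The $\xi_t$ are martingale differences for the natural filtration $\mathcal F_t$, with $E(\xi_t^2\mid\mathcal F_{t-1})\le CR_t^2$.

The density $g$ of $Z_t$ is continuous and positive on $(0,\infty)$, and $zg(z)$ is bounded. Given the past, $X_t$ has density $\sigma_t^{-2}g(\cdot/\sigma_t^2)$. Hence the law $\pi$ of $x_0$ is equivalent to Lebesgue measure on $(0,\infty)^k$.

By (2.1), for $v\ge2$,

$$E[R_t^p;R_t\le v]\le Cv^{p-\kappa}\ \ (p>\kappa),\qquad E[R_t^p;R_t>v]\le Cv^{p-\kappa}\ \ (0\le p<\kappa).\tag{A.1}$$

For $p=\kappa$ the first bound becomes $C\log v$. In particular $\max_{1\le t\le T+1}R_t=O_p(b)$.

We use a standard coupling. To *restart* at a stopping time $s$, draw a new state from $\pi$ independently of everything else, and run the recursion with $Z_{s+1},Z_{s+2},\dots$. The resulting process $(x^{(s)}_{s+i})_{i\ge0}$ is stationary and independent of $\mathcal F_s$. Since $|X_t-X^{(s)}_t|\le Z_t\sum_j\gamma_j|X_{t-j}-X^{(s)}_{t-j}|$ for $t>s$, there is $\rho<1$ with

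$$E\big(|x_{s+i}-x^{(s)}_{s+i}|\ \big|\ \mathcal F_s\big)\le C\rho^i(1+|x_s|),\qquad i\ge0.\tag{A.2}$$

**Lemma A.1.** *For every non-empty open $O\subset(0,\infty)^k$ there are $c,C$ such that, for all $v\ge1$ and $n\ge1$,*

$$P\big(\#\{1\le t\le n:x_t/v\in O\}\le cnv^{-\kappa}\big)\le Cv^\kappa/n .$$

*Proof.* Take a non-zero Lipschitz function $0\le\phi\le1$ with compact support in $O$. By (2.1), for large enough $K$ the event $\{X_0>v,\ |x_0|\le Kv\}$ has probability at least $cv^{-\kappa}$ for all $v\ge1$.

On this event, the conditional density of $x_k/v$ is bounded below on the support of $\phi$. Indeed, $\gamma_1>0$ keeps $\sigma_1^2/v,\dots,\sigma_k^2/v$ in a compact subset of $(0,\infty)$. So $E\phi(x_0/v)\ge cv^{-\kappa}$. By (A.2),

$$\big|\mathrm{Cov}\big(\phi(x_0/v),\phi(x_i/v)\big)\big|\le Cv^{-1}E\big[\phi(x_0/v)\,|x_i-x_i^{(0)}|\big]\le C\rho^iv^{-\kappa}.$$

Apply Chebyshev's inequality to $\sum_{t=1}^n\phi(x_t/v)$. ∎

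For $\eta>0$, let $\tau$ be the first $t\in(T/3,2T/3]$ with $X_t>\eta b$, and set $\tau=\infty$ if there is none. Lemma A.1 gives

$$\lim_{\eta\to0}\liminf_{T\to\infty}P(\tau<\infty)=1.\tag{A.3}$$

Let $\mathcal N=\{\nu:\nu_0\ge1,\ |\nu|\le m\}$ have $d$ elements, with its only index of degree one listed first. For a finite sequence $y$, extended by zeros, define

$$F(y)=\Big(\sum_t\prod_{j=0}^ky_{t-j}^{\nu_j}\Big)_{\nu\in\mathcal N}\in\mathbb R^d .$$

Let $D_a$ multiply coordinate $\nu$ by $a^{|\nu|}$, so that $F(ay)=D_aF(y)$. Put

$$W_T=D_{1/b}\big((M_{T,\nu})_{\nu\in\mathcal N}-T\mu e_1\big),\qquad V_T=(W_T,x_0,x_T).$$

A moment with $\nu_0=0$ is a time shift of one indexed by $\mathcal N$, and the two differ by a polynomial in $(x_0,x_T)$. Thus $\mathcal M_T^m$ is a function of $V_T$. This function depends on $\theta$ only through $(\mu,\kappa)$.

**Lemma A.2.** *There is $L$ such that, for all $z^-,z^+\in\mathbb R^k$, the map $y\mapsto F(z^-,y,z^+)$ on $\mathbb R^L$ has Jacobian of rank $d$ almost everywhere.*

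*Proof.* Restrict $F$ to sequences of length $k+1$. Its coordinates are non-zero polynomials without constant terms, and no monomial occurs in two of them. So no non-trivial linear combination of them is constant. The columns of the Jacobian, taken over all points, therefore span $\mathbb R^d$.

Choose points $y^{(1)},\dots,y^{(d)}\in\mathbb R^{k+1}$ whose Jacobians jointly span $\mathbb R^d$. Let $y=(0_k,y^{(1)},0_k,\dots,y^{(d)},0_k)$, and let $L$ be its length. On sequences of this form, $F(z^-,y,z^+)=F(z^-)+\sum_iF(y^{(i)})+F(z^+)$. So the rank at $y$ is $d$. Some $d\times d$ minor is then a non-zero polynomial, and it vanishes only on a null set. ∎

The next lemma says that one large cluster smooths all the moments at once. It rests on a known continuity property of image measures (Davydov, Lifshits and Smorodina, 1998; Alexandrova, Bogachev and Pilipenko, 1999):

> Let $G_n\to G$ be maps between Euclidean spaces that converge in $C^1$ on compact sets, and let the derivative of $G$ be surjective almost everywhere. Let $p_n\to p$ be probability densities converging in $L^1$. Then the image of $p_n$ under $G_n$ converges in total variation to the image of $p$ under $G$.

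**Lemma A.3.** *Let $\theta_T\to\theta$ in $\Theta$, and define $V_T$ with the $\mu$ and $b$ of $\theta$. Suppose that (A.3) and $\max_{1\le t\le T}X_t=O_p(b)$ hold under $\theta_T$. Let $N$ be an independent standard normal vector. Then, under $\theta_T$,*

$$\lim_{\varepsilon\to0}\limsup_{T\to\infty}d_{TV}(V_T+\varepsilon N,V_T)=0.\tag{A.4}$$

*Proof.* By a diagonal argument, it suffices to show $d_{TV}(V_T+h_T,V_T)\to0$ for every deterministic $h_T\to0$. Fix $\eta$ and work on $\{\tau<\infty\}$. Consider the three blocks

$$\{1-k,\dots,0\},\qquad\{\tau+1,\dots,\tau+L\},\qquad\{T-k+1,\dots,T\}.$$

Let $Y=(Y_1,Y_2,Y_3)$ collect the values of $X$ on the blocks. Let $\zeta$ collect the $k$ values before and the $k$ values after each block. In both, divide the values in and around the middle block by $b$. Let $\mathcal G$ be generated by $\tau$ and all $X_t$, $1-2k\le t\le T+k$, outside the blocks.

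The event $\{\tau=s\}$ does not involve the values in the corresponding blocks. So, given $\mathcal G$ and for large $T$, the blocks are independent, and each has density proportional to

$$\prod_ts_t^{-1}g(y_t/s_t),\qquad s_t=w+\sum_j\gamma_{T,j}\,y_{t-j}.$$

Here $t$ runs over the block and the $k$ following times, and values outside the block are read from $\zeta$. The constant $w$ is $\omega_T/b$ for the middle block and $\omega_T$ for the others.

Let $\mathcal Z$ be the set of non-negative $\zeta$ in which the value at time $\tau$ and all values after the blocks are positive. The conditional density of $Y$ is $L^1$-continuous in $(\zeta,\theta_T,1/b)$ at every point $(\zeta,\theta,0)$ with $\zeta\in\mathcal Z$. To see this, note that the factors inside a block form a pointwise continuous probability density, to which Scheffé's lemma applies. The other $k$ factors are continuous, positive and bounded by $\sup_zzg(z)/y_t$.

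Next, $V_T$ is a $\mathcal G$-measurable vector plus $G(Y;\zeta,1/b)$, where $G$ is a polynomial in all its arguments. The outer blocks enter $W_T$ with a factor $b^{-|\nu|}$. Hence

$$G(y;\zeta,0)=\big(F(z^-,y_2,z^+),\,y_1,\,y_3\big),$$

where $z^\pm$ are the neighbours of the middle block. By Lemma A.2, this map has surjective derivative almost everywhere. Apply the continuity property along convergent subsequences of $\zeta$. It shows that the distance between the conditional laws of $V_T+h_T$ and $V_T$ tends to zero, uniformly for $\zeta$ in compact subsets of $\mathcal Z$.

Finally, $\zeta$ is tight in $\mathcal Z$ on $\{\tau<\infty\}$. Upper bounds follow from $\max_tX_t=O_p(b)$ and the boundedness of $\mu(\theta_T)$. Lower bounds follow from $X_\tau>\eta b$, $X_{t+1}\ge\gamma_{T,1}Z_{t+1}X_t$ and $X_t\ge\omega_TZ_t$. Therefore

$$\limsup_Td_{TV}(V_T+h_T,V_T)\le\limsup_TP(\tau=\infty).$$

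Let $\eta\to0$. ∎

We also use the following consequence of summing the recursion:

$$\Big|(1-|\gamma|)\sum_{t=1}^n(X_t-\mu)-\sum_{t=1}^n\xi_t\Big|\le|x_0|+|x_n|.\tag{A.5}$$

### Proof of Theorem 3.1

We prove (i) by showing that all limit laws of $V_T$ have the same null sets, whatever the parameter.

*Step 1: tightness.* Fix $p\in(1,\kappa)$ and split $\xi_t$ according to whether $R_t\le b$. Apply Doob's inequality to the first part and Burkholder's inequality to the second. With (A.1), (A.5) and $E\max_tR_t^p\le Cb^p$, this gives

$$E\max_{n\le T}\Big|\sum_{t=1}^n(X_t-\mu)\Big|^p\le Cb^p .$$

Truncation at a large multiple of $b$, together with (A.1), gives $\sum_{t=1-k}^TX_t^2=O_p(b^2)$. Every moment of degree $|\nu|\ge2$ is at most $(\sum_tX_t^2)^{|\nu|/2}$. Thus the partial sums defining $W_T$ are $O_p(1)$, uniformly over their length.

Let $\mathcal Q$ be the set of weak limit points of the law of $W_T$. It is non-empty and weakly compact. By uniform integrability, the first coordinate has mean zero under each $Q\in\mathcal Q$.

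*Step 2: total variation convergence and divisibility.* If two samples are bounded by $Kb$, their values of $W_T$ differ by at most $C_K/b$ times their $\ell^1$ distance.

Suppose $W_T$ converges in law to $Q$ along a subsequence. Restart at times $0$ and $T-\lceil\log T\rceil$, and drop the last $\lceil\log T\rceil$ terms of $W_T$. By (A.2), $V_T$ is then within $o_p(1)$ of a triple with independent components. So $V_T$ converges in law to $V\sim Q\otimes\pi\otimes\pi$.

By Scheffé's lemma, $V_T+\varepsilon N\to V+\varepsilon N$ in total variation. Since $d_{TV}$ is weakly lower semicontinuous, (A.4) gives $d_{TV}(V+\varepsilon N,V)\to0$ as $\varepsilon\to0$. Hence $Q$ is absolutely continuous. Using (A.4) once more, $V_T\to V$ in total variation along the subsequence.

Now fix $n$, cut the sample into $n$ blocks of length $\lfloor T/n\rfloor$, and restart at the beginning of each. By (A.2), and on passing to a further subsequence,

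$$Q=(D_{n^{-1/\kappa}}Q_n)^{*n}\quad\text{for some }Q_n\in\mathcal Q.\tag{A.6}$$

*Step 3: a prescribed cluster can be inserted.* We show that there is $C_0$ such that

$$\mathrm{dist}\big(F(y),\operatorname{supp}Q\big)\le C_0\tag{A.7}$$

for all $Q\in\mathcal Q$ and all finite non-negative sequences $y$.

By (A.3) and Step 1, we can choose $\eta$ and $K$ so that the following event has probability at least $1/2$ for large $T$: $\tau<\infty$, $|x_\tau|\le Kb$, and the times $t\le\tau$ contribute at most $K$ in norm to $W_T$. This event belongs to $\mathcal F_\tau$.

Let $y^*=(0_k,y,0_k)$ have length $\ell$. On the event above, the conditional density of $b^{-1}(X_{\tau+1},\dots,X_{\tau+\ell})$ is bounded below on each compact subset of $(0,\infty)^\ell$, uniformly in $T$. So this vector falls within $\varepsilon$ of $y^*$ with conditional probability at least $c(y,\varepsilon)>0$. When it does, with $\varepsilon\le1$ small and $T$ large, these $\ell$ times contribute $F(y)$ to $W_T$ with error at most one. Also $|x_{\tau+\ell}|\le b$.

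Restart at $\tau+\ell$. By (A.2), the rest of the sample is at conditional expected $\ell^1$ distance at most $Cb$ from a stationary sample. By Step 1, with conditional probability at least $1/2$ it contributes at most $K'$ in norm, where $K'$ does not depend on $y$. Thus

$$\liminf_TP\big(|W_T-F(y)|\le K+K'+1\big)>0.$$

The portmanteau theorem gives (A.7).

*Step 4: the support does not depend on the parameter.* Let $S$ be the closure of

$$\{F(y)+ae_1:\ y\text{ a finite non-negative sequence},\ a\in\mathbb R\}.$$

It depends only on $k$ and $m$, contains $0$, and is invariant under $D_a$ for $a>0$. We claim that every $Q\in\mathcal Q$ has support $S$.

Since $W_T=F(X_{1-k}/b,\dots,X_T/b)-(T\mu/b)e_1+o_p(1)$, we have $\operatorname{supp}Q\subset S$.

For the reverse inclusion, fix $y$ and $a$. Let $n\to\infty$ along a subsequence on which the $Q_n$ in (A.6) converge to some $Q_\infty\in\mathcal Q$. Under $Q_\infty$ the first coordinate has mean zero and no atoms. So there are points $w_n^+,w_n^-\in\operatorname{supp}Q_n$ converging to limits with positive and negative first coordinate, respectively.

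By (A.7), there is also $w_n\in\operatorname{supp}Q_n$ within $C_0$ of $F(n^{1/\kappa}y)$. By (A.6), for $0\le i\le n-1$,

$$D_{n^{-1/\kappa}}w_n+D_{n^{-1/\kappa}}\big(i\,w_n^++(n-1-i)\,w_n^-\big)\in\operatorname{supp}Q .$$

The first term tends to $F(y)$. As $i$ increases, the first coordinate of the second term moves from below $-cn^{1-1/\kappa}$ to above $cn^{1-1/\kappa}$, in steps of size $O(n^{-1/\kappa})$. Since $\kappa>1$, we can choose $i=i_n$ so that it tends to $a$. The other coordinates of the second term are $O(n^{1-2/\kappa})$, which tends to zero since $\kappa<2$. Hence $F(y)+ae_1\in\operatorname{supp}Q$.

*Step 5: the null sets do not depend on the parameter.* We adapt a classical argument for infinitely divisible laws (see Hudson and Mason, 1975).

A convolution of two densities is lower semicontinuous, being an increasing limit of continuous functions. By (A.6) with $n=2$, every member of $\mathcal Q$ therefore has a lower semicontinuous density. The set where such a density is positive is open and has closure $S$. In particular $Q(\operatorname{int}S)=1$.

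Let $q$ be such a density for $D_{2^{-1/\kappa}}Q_2$, and let $O=\{q>0\}$, so that $\overline O=S$. Take $w\in\operatorname{int}S$. Since $0\in\overline O$, the open set $w-O$ meets $S$, and hence meets $O$. Thus $(q*q)(w)>0$. Since $q*q$ is a density of $Q$, every $Q\in\mathcal Q$ is equivalent to Lebesgue measure on $\operatorname{int}S$.

*Step 6: conclusion.* In case (i), $V_T$ is the same statistic under $\theta$ and $\theta'$. Every subsequence has a further subsequence along which both of its laws converge in total variation. Both limits are equivalent to Lebesgue measure on $\operatorname{int}S\times(0,\infty)^{2k}$. Along that subsequence, events whose probabilities vanish under one parameter therefore have vanishing probabilities under the other. This proves (i).

For (ii), $\tilde\omega\to\mu$ by the ergodic theorem. Also,

$$\frac{\log\sum_{t=1}^TX_t^2}{\log T}\to\max(2/\kappa,1)$$

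in probability. The upper bound follows from (A.1). The lower bound follows from (A.3) and $\sum_tX_t^2\ge T\tilde\omega^2$. Since $\kappa(\theta)<2$, at least one of these two limits differs between $\theta$ and $\theta'$. ∎

### Proof of Corollary 3.1

Take any $\gamma$ with the required active set, and put $\gamma_j(c)=c^j\gamma_j$. The companion matrix for $\gamma(c)$ is conjugate to $cA_t$ by a fixed diagonal matrix. So $\lambda_{\gamma(c)}(s)=c^s\lambda_\gamma(s)$.

Choose $c$ so that $\lambda_{\gamma(c)}(\kappa)=1$. Then $\lambda_{\gamma(c)}(1)\le1$, so $|\gamma(c)|\le1$. Equality would make both $1$ and $\kappa$ roots of $\lambda_{\gamma(c)}(s)=1$. Hence $|\gamma(c)|<1$, and $\omega=\mu(1-|\gamma(c)|)$ gives a point of $\Theta(\mu,\kappa)$.

The second statement follows from Theorem 3.1(i), applied to the event that lag $j$ is not selected. Independent randomization preserves contiguity. ∎

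### Proof of Theorem 3.2

Generate $X$ under $\theta$ and $X'$ under $\theta_T$ from the same innovations, and let $\delta=|\theta_T-\theta|$.

Since $\kappa>2$, we have $\lambda_\gamma(2)<1$. By submultiplicativity, the limit defining $\lambda_\gamma(2)$ is an infimum of functions continuous in $\gamma$. So the inequality also holds at $\theta^+=\theta+2\varepsilon_0(1,\dots,1)$ for some $\varepsilon_0>0$. The series

$$x_t=\sum_{i\ge0}A_t\cdots A_{t-i+1}\,\omega Z_{t-i}\,e_1$$

therefore converges in $L^2$ at $\theta^+$. Call the resulting process $X^+$.

The same series shows that $\sigma_t^2$ is a power series in $\theta$ with non-negative coefficients. Its partial derivatives are increasing in each coordinate. By convexity along $(1,\dots,1)$, their sum at $\theta+\varepsilon_0(1,\dots,1)$ is at most $\sigma_t^2(\theta^+)/\varepsilon_0$. For $\delta\le\varepsilon_0$ we obtain

$$X_t,X_t'\le X_t^+,\quad|\xi_t|,|\xi_t'|\le|\xi_t^+|,\quad|X_t'-X_t|\le C\delta X_t^+,\quad|\xi_t'-\xi_t|\le C\delta|\xi_t^+|.\tag{A.8}$$

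(i) Here $\delta=o(b^2/T)$ and $b\le\sqrt T$. So $\max_t|X_t'-X_t|=O_p(\delta\sqrt T)=o_p(b)$, and both processes satisfy the conditions of Lemma A.3. For $|\nu|\ge2$, (A.8) gives

$$|M'_{T,\nu}-M_{T,\nu}|\le C\delta\,\max_t(X_t\vee X_t')^{|\nu|-2}\sum_t(X_t^+)^2=O_p(\delta Tb^{|\nu|-2})=o_p(b^{|\nu|}).$$

The means agree, so (A.5), (A.8) and the orthogonality of martingale differences give

$$\sum_{t=1}^T(X_t'-X_t)=O_p(\delta\sqrt T+1)=o_p(b).$$

Thus $V_T'-V_T\to0$ in probability. Consequently $d_{TV}(V_T'+\varepsilon N,V_T+\varepsilon N)\to0$ for each $\varepsilon>0$. Applying (A.4) to both processes gives $d_{TV}(V_T',V_T)\to0$.

(ii) Let $\bar x'$ and $\hat\Sigma$ be the sample mean and covariance of the regressors $x'_{t-1}$. Then

$$U_T-\gamma_T=\hat\Sigma^{-1}\,T^{-1}\sum_t(x'_{t-1}-\bar x')\xi_t' .$$

By (A.8) and the ergodic theorem, $\hat\Sigma$ converges in probability to the positive definite covariance matrix of $x_0$. The term involving $\bar x'$ is $O_p(T^{-1/2})=o_p(r_T)$.

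On $\{\max_tR_t\le Kb\}$, the sum $\sum_tx_{t-1}\xi_t$ equals the martingale $\sum_tx_{t-1}\xi_t1\{R_t\le Kb\}$. By (A.1), this martingale has second moment $O(Tb^{4-\kappa})=O(b^4)$. Hence $\sum_tx_{t-1}\xi_t=O_p(b^2)=O_p(Tr_T)$.

Finally, the martingale differences $\delta^{-1}(x'_{t-1}\xi'_t-x_{t-1}\xi_t)$ are dominated by the stationary integrable sequence $C|x^+_{t-1}||\xi_t^+|$. They are thus uniformly integrable, and their average is $o_p(1)$. ∎

### Proof of Theorem 4.1

Choose $k+1$ affinely independent points in $\{x\in(0,\infty)^k:1/2<|x|<1\}$. Surround them by disjoint balls $O_0,\dots,O_k$ inside that set. If the balls are small enough, then $\sum_i(a^\top z_i-a_0)^2\ge c|a|^2$ for all $z_i\in O_i$, $a\in\mathbb R^k$ and $a_0\in\mathbb R$.

Apply Lemma A.1 to each ball. Outside an event of probability $Cv^\kappa/T$,

$$\sum_{t:\ v/2<|x_{t-1}|<v}(a^\top x_{t-1}-a_0)^2\ge cTv^{2-\kappa}|a|^2\quad\text{for all }a,a_0.\tag{A.9}$$

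(i) Let $\kappa=2$. Sum (A.9) over $v=1,2,4,\dots$ up to $T^{1/4}$. With probability tending to one, the smallest eigenvalue of the centred Gram matrix of the regressors is at least $cT\log T$. The truncation in the preceding proof, with $E|\xi_t|<\infty$, gives $\sum_t(x_{t-1}-\bar x)\xi_t=O_p(T)$. Thus $U_T-\gamma=O_p(1/\log T)$.

For $\kappa>2$, (A.9) with $v=1$ bounds the eigenvalue below by $cT$. The same truncation bounds the sum by $O_p(T^{2/\kappa}+\sqrt{T\log T})$. In both cases $U_T-\gamma=o_p((\log T)^{-1/2})$, which proves (i).

(ii) If $m_T$ is bounded along a subsequence, Theorem 3.1(i) applies along it. By Corollary 3.1, some contiguous pair has different active sets, so consistency fails.

Now suppose $m_T\to\infty$. Let $n=\min(m_T-2,\lfloor\log T\rfloor)$. Let $\hat B$ be the smallest power of two that is at least $(\sum_t|x_{t-1}|^n)^{1/n}$. Let $\hat U_T$ be the slope in the regression of $X_t$ on a constant and $x_{t-1}$ with weights

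$$w_t=(1-|x_{t-1}|/\hat B)^n.$$

Since $|x_{t-1}|$ is a sum of observations, $\hat U_T$ has order $n+2\le m_T$.

By (A.3), $b/\hat B=O_p(1)$. Bounding the $\ell^n$ norm by an $\ell^p$ norm with fixed $p>\kappa$, and using (A.1), gives $\hat B/b=O_p(1)$. So with probability arbitrarily close to one, $\hat B$ is one of boundedly many deterministic values. It suffices to treat a deterministic $B\asymp b$, with weights $w_t=(1-|x_{t-1}|/B)_+^n$.

Put $v=B/n$. Then $v\to\infty$ and $Tv^{-\kappa}\asymp n^\kappa$. We have $w_t\le e^{-|x_{t-1}|/v}$, and $w_t\ge1/4$ when $|x_{t-1}|\le v$. The weighted mean of the regressors is therefore $O_p(1)$. The martingales $\sum_tw_tx_{t-1}\xi_t$ and $\sum_tw_t\xi_t$ have second moments at most $CT\,E(R_1^4e^{-R_1/v})$.

If $\kappa<4$, this bound is $O(Tv^{4-\kappa})$ by (A.1). By (A.9), the smallest eigenvalue of the weighted centred Gram matrix is at least $cTv^{2-\kappa}$ with probability tending to one. Hence

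$$\hat U_T-\gamma=O_p\big((Tv^{-\kappa})^{-1/2}\big)=O_p(n^{-\kappa/2}).$$

If $\kappa\ge4$, the second moments are $O(T\log T)$, and (A.9) at scale one bounds the eigenvalue below by $cT$.

In both cases $\hat U_T-\gamma=O_p(n^{-1/2})$. So $\{j:\hat U_{T,j}>n^{-1/4}\}$ is consistent. ∎

### Proof of Proposition 5.1

We show that each bootstrap slope $U_T^*$ is $O_p(T^{-1/2})$, while $\sqrt T|U_{T,j}|\to\infty$ in probability. With probability tending to one, the $j$th $p$-value is then $0$ if $U_{T,j}>0$ and $1$ otherwise. The step-down procedure selects exactly the lags with $p$-value $0$.

*The bootstrap slope.* Let $\hat s^2$ be the sample variance of $X$, and put $e_t^*=(X_t^*-\tilde\omega)/\hat s$. Given the data, these are i.i.d. with mean zero and variance one. So $\sum_te^*_{t-i}$ is $O_p(\sqrt T)$, and so is $\sum_te^*_{t-i}e^*_{t-j}$ for $i\ne j$. It remains to check that $T^{-1}\sum_t(e^*_{t-i})^2$ is bounded away from zero in probability.

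If $\kappa>2$, then $\hat s=O_p(1)$, and a positive fraction of the sample is at distance at least one from $\tilde\omega$. Both facts follow from (A.8) and the ergodic theorem.

If $\kappa<2$, then $T\hat s^2=O_p(b^2)$. By Lemma A.1, with probability at least $1-C\eta^\kappa$ the sample has at least $c\eta^{-\kappa}$ values above $\eta b$. A resample of size $T$ misses them all with probability at most $\exp(-c\eta^{-\kappa})$. Taking $\eta$ small gives the required bound.

*The sample slope for $\kappa<2$.* For $z=(z_0,\dots,z_k)$, define the Yule–Walker map

$$\Psi(z)=\big[(z_{|i-j|})_{i,j=1}^k\big]^{-1}(z_1,\dots,z_k)^\top .$$

The numbers $z_h=b^{-2}\sum_tX_tX_{t-h}$ are coordinates of $W_T$. Centring and end effects are $o_p(b^2)$. Every limit law of $z$ is absolutely continuous, so $\Psi$ is almost surely defined and has non-zero coordinates under it. Hence $U_T=\Psi(z)+o_p(1)$, and $|U_{T,j}|$ is bounded away from zero in probability.

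For the last statement of the proposition, fix $j\ge2$. Set $y_t=0$ for $t<0$, $y_0=1$, and

$$y_t=\tfrac12y_{t-1}\pm4^{-j}y_{t-j},\qquad t\ge1.$$

By induction, $y_{t-1}/4\le y_t\le3y_{t-1}/4$. The sums $z_h=\sum_ty_ty_{t-h}$ satisfy the Yule–Walker equations of this recursion, so $\Psi_j(z)=\pm4^{-j}$. Long truncations of $y$ give points of $S$ at which $\Psi_j$ is continuous and has either sign. Every $Q\in\mathcal Q$ has support $S$, so both signs have positive probability under every limit law.

*The sample slope for $2<\kappa<4$.* Here $U_T=\Psi(\hat z)+O_p(1/T)$, where $\hat z_h=T^{-1}\sum_tX_tX_{t-h}-\tilde\omega^2$ converges to the autocovariance under $\theta$. At that limit, the derivative of $\Psi$ in $(z_1,\dots,z_k)$ is $\mathrm{Var}(x_0)^{-1}(I-H)$. The matrix $H$ is non-negative with row sums at most $|\gamma|<1$, so the derivative is invertible.

Replacing $V_T$ by $V_T+\varepsilon N$ therefore adds to $\Psi_j(\hat z)/r_T$ an independent non-degenerate normal variable, up to $o_p(1)$. Since $T^{-1/2}=o(r_T)$, the perturbed $\Psi_j(\hat z)$ lies in $[-KT^{-1/2},KT^{-1/2}]$ with probability tending to zero, for every $K$. By (A.4), the same holds without the perturbation. ∎
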